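\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sz}{sz}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\gain}{gain}

\begin{document}

\noindent{\Large\bf The robustness radius of combinatorial\\ threshold-linear networks}

\medskip
\noindent Claude. Autonomous unpublished manuscript

\bigskip
\noindent{\bf Abstract.}
Graph rules allow one to infer fixed points of a combinatorial threshold-linear network (CTLN) from its directed graph. Curto, Geneson and Morrison left open how far the weights and inputs can be perturbed before these inferences fail. We show that, for fixed legal parameters $\varepsilon,\delta$, the worst-case answer on $n$ neurons is governed by the arithmetic of $t=\varepsilon/(\varepsilon+\delta)$. It is $n^{-(d/2+o(1))n}$ if $t$ is algebraic of degree $d$ and not an algebraic integer, it is eventually zero if $t$ is an algebraic integer, and it is $\exp(-n^{2+o(1)})$ for almost every $t$. For all legal parameters and large $n$, we construct a CTLN with exactly one fixed point that acquires a second stable fixed point when one input changes by $n^{-(1/2-o(1))n}$. Finally, we sort the original graph rules, other than parity, into two classes. The rules for independent sets, cliques, cycles, sources and targets tolerate perturbations of order exactly $1/n$. The remaining rules, as well as graphical domination, can fail under superexponentially small perturbations.

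\tableofcontents

\section{Introduction}

A threshold-linear network (TLN) $(W,b)$ models the firing rates of $n$ neurons by
\begin{equation}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+b_i\Big]_+,\qquad i\in[n],
\end{equation}
where $[u]_+=\max\{u,0\}$. The \emph{support} of a fixed point $x$ is $\{i\mid x_i>0\}$, and $\FP(W,b)$ is the set of all such supports. A simple directed graph $G$ determines a \emph{combinatorial} TLN (CTLN), with $b=\theta\one$, $W_{ii}=0$, and
\[
W_{ij}=\begin{cases}-1+\varepsilon&\text{if } j\to i,\\ -1-\delta&\text{if } j\not\to i,\end{cases}\qquad (i\neq j).
\]
The parameters are \emph{legal} if $\theta,\delta>0$ and $0<\varepsilon<\delta/(\delta+1)$. In this case one writes $\FP(G)$ for the set of supports.

Curto, Geneson and Morrison \cite{CGM} proved twelve \emph{graph rules}, along with theorems on graphical domination and on unions of graphs, which constrain $\FP(G)$ in terms of $G$ alone. Real synapses do not take just two values, so it matters whether these conclusions hold for nearby networks. In their closing discussion, the authors note that the supports of a nondegenerate CTLN are constant on a neighborhood in $(W,b)$-space, and they leave the size of this neighborhood open. Curto, Langdon and Morrison later studied graphs whose supports are the same for \emph{all} compatible weights \cite{robust}, and described changes of support using oriented matroids \cite{geometry}. We know of no earlier estimate for the worst-case size of the neighborhood.

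In this paper we find the leading exponent of the worst-case radius whenever $\delta/\varepsilon$ is algebraic and the radius is nonzero. For almost all other ratios we find the exponent up to a logarithmic factor (Theorem~\ref{thm:radius}). At the standard parameters $\varepsilon=1/4$, $\delta=1/2$, the radius is $n^{-(1/2+o(1))n}$. This sensitivity affects attractors: a perturbation of that size can give a second stable fixed point to a network that had only one fixed point (Theorem~\ref{thm:hidden}). We also determine which graph rules are affected (Theorem~\ref{thm:rules}).

The closest result in linear algebra is that of Alon and V\~u \cite{AV}, building on H\aa stad \cite{Hastad}: the inverse of an $n\times n$ zero-one matrix can have entries as large as $n^{(1/2+o(1))n}$. Our matrices have a prescribed non-integer diagonal, which is the source of the exponent $d/2$. They must also have constant row sums and, for Theorem~\ref{thm:hidden}, be stable. We build them from a hidden feedforward chain, an amplification mechanism familiar in neuroscience \cite{Goldman,MM}. Stable fixed points whose supports are not cliques were first found by Geneson \cite{Geneson}, and by Liu \cite{Liu} for arbitrarily large $\delta(1-\varepsilon)/\varepsilon$. We use two devices that appear in \cite{Liu}, namely polynomials of the form $E+E'/\deg E$ and the subtraction of a rank-one matrix from the non-edge matrix. Our encoding of integer polynomials by graphs adapts that of Abrams, Landau, Pommersheim and Srivastava \cite{ALPS}.

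The paper is organized as follows. Section~\ref{sec:results} states the three theorems, and Section~\ref{sec:lower} proves the lower bounds on the radius. Section~\ref{sec:realize} shows that uniform in-degree graphs can simulate linear circuits with signed weights, and Section~\ref{sec:gain} constructs circuits with large gain. Sections~\ref{sec:hidden} and~\ref{sec:rules} apply these tools to stable fixed points and to the graph rules.

\section{The robustness radius}\label{sec:results}

\subsection{Background and conventions}

We fix legal $\varepsilon,\delta$ and rescale so that $\theta=1$. All constants, including those implied by $O(\cdot)$, may depend on $\varepsilon$ and $\delta$. From now on the letters $t$ and $z$ denote
\[
t=\frac{\varepsilon}{\varepsilon+\delta}\in(0,\tfrac12),\qquad z=-\frac1t<-2.
\]
Let $J$ be the all-ones matrix. The \emph{non-edge matrix} $N$ has $N_{ij}=1$ if $i\ne j$ and $j\not\to i$, and $N_{ij}=0$ otherwise. The matrix $M=I-W$ of a CTLN is then
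\begin{equation}\label{eq:M}
M=(1-\varepsilon)J+(\varepsilon+\delta)(tI+N).
\end{equation}
A subscript $\sigma$ denotes restriction to the index set $\sigma$, and $x(\sigma)=\sum_{i\in\sigma}x_i$.

A vector $x$ is a fixed point of a TLN exactly when $x\ge0$ and $(I-W)x\ge b$, with equality on the support. For a CTLN we have
\begin{equation}\label{eq:y}
(Mx)_i=(1+\delta)\,x([n])-(\varepsilon+\delta)y_i,\qquad\text{where}\quad y_i=(1-t)x_i+\sum_{j\to i}x_j.
\end{equation}
Thus a CTLN fixed point with support $\sigma$ satisfies
\begin{equation}\label{eq:max}
y_k\le y_i\qquad\text{for all } i\in\sigma,\ k\in[n].
\end{equation}
We call a fixed point \emph{stable} if the vector field is affine near it and all eigenvalues of the Jacobian have negative real part. Unlike \cite{CGM}, we make no standing nondegeneracy assumption.

\subsection{The worst case}

\begin{definition}[robustness radius]
An \emph{$\eta$-perturbation} of a CTLN is a TLN $(W',b')$ with $W'_{ii}=0$, $|W'_{ij}-W_{ij}|\le\eta$ and $|b'_i-1|\le\eta$ for all $i,j$. The \emph{robustness radius} $\rho(G)$ is the supremum of those $\eta\geq0$ for which every $\eta$-perturbation has $\FP(W',b')=\FP(G)$. We write $\rho_n$ for the minimum of $\rho(G)$ over graphs on $n$ nodes.
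\end{definition}

\begin{theorem}[worst-case radius]\label{thm:radius}
Fix legal $\varepsilon,\delta$.
\begin{itemize}
\item[(a)] If $t$ is algebraic of degree $d$ and is not an algebraic integer, then
\[
n^{-dn/2}e^{-O(n)}\le\rho_n\le n^{-dn/2}e^{O(n\log\log n)}.
\]
\item[(b)] If $t$ is an algebraic integer, then $\rho_n=0$ for all large $n$.
\item[(c)] If $t$ is transcendental, then $\rho_n>0$ for all $n$, and there is a $c>0$ with $\rho_n\le e^{-cn^2}$ for infinitely many $n$. For $t$ outside a set of measure zero, there are $c,C>0$ such that
\[
e^{-Cn^2\log n}\le\rho_n\le e^{-cn^2}\qquad\text{for all large } n.
\]
\end{itemize}
\end{theorem}

\begin{example}
Let $\varepsilon=1/4$. For $\delta=2\varepsilon$, as for any legal rational ratio, $\rho_n=n^{-(1/2+o(1))n}$. For $\delta=\sqrt3\,\varepsilon$ we have $t=(\sqrt3-1)/2$, and $\rho_n=n^{-(1+o(1))n}$. For $\delta=\sqrt2\,\varepsilon$ we have $t=\sqrt2-1$, and $\rho_n$ is eventually zero. The networks of radius zero are degenerate, so they do not contradict \cite{CGM}.
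\end{example}

A change in $\FP(G)$ might involve only unstable fixed points, and it might be confined to graphs whose supports already depend on the parameters. The next theorem rules out both possibilities.

\begin{theorem}[hidden stable fixed point]\label{thm:hidden}
Fix legal $\varepsilon,\delta$. For every large $n$ there is a graph $G$ on $n$ nodes with the following properties.
\begin{itemize}
\item[(a)] For every legal choice of parameters, the CTLN of $G$ has exactly one fixed point. It is stable and supported on a single sink.
\item[(b)] At the parameters $\varepsilon,\delta$, changing the input of one neuron by at most $n^{-n/2}e^{O(n\log\log n)}$ creates a second stable fixed point. Its support has $n-O(n/\log n)$ neurons, and the eigenvalues of its Jacobian have real part at most $-\varepsilon/2$.
\end{itemize}
\end{theorem}

When $\delta/\varepsilon$ is rational, the exponent $1/2$ is optimal by Theorem~\ref{thm:radius}(a). One can also keep the inputs uniform and perturb only the weights, since $(W,b')$ is conjugate to $(B^{-1}WB,\one)$ for $B=\operatorname{diag}(b')$.

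\subsection{Two classes of graph rules}

The parity rule of \cite{CGM} holds for all nondegenerate competitive TLNs. We recall what the other rules assert about supports. Here $\sigma$ is nonempty, and a \emph{proper source} is a node with outgoing but no incoming edges.

\begin{itemize}
\item \emph{Uniform in-degree.} If every node of $G|_\sigma$ has in-degree $\Delta$, then $\sigma\in\FP(G)$ if and only if no outside node receives more than $\Delta$ edges from $\sigma$. The rules for \emph{independent sets}, \emph{cliques} and \emph{cycles} are special cases.
\item \emph{Sources} (two rules). If $\sigma$ contains a proper source of $G|_{\sigma\cup\{l\}}$ for some $l$, then $\sigma\notin\FP(G)$. Deleting a proper source of $G$ does not change $\FP(G)$.
\item \emph{Targets.} If an outside node receives edges from all of $\sigma$, then $\sigma\notin\FP(G)$.
\item \emph{Sinks.} If $k\notin\sigma$ has no outgoing edges, then $\sigma\cup\{k\}\in\FP(G)\Leftrightarrow\sigma\in\FP(G)$.
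\item \emph{Projectors.} If $k\notin\sigma$ sends edges to all other nodes, then $\sigma\cup\{k\}\in\FP(G)\Leftrightarrow\sigma\in\FP(G-k)\setminus\FP(G)$.
\item \emph{Bidirectionally connected nodes.} If $k\leftrightarrow i$ for all $i\neq k$, the supports are the sets $\sigma\cup\{k\}$ with $\sigma\in\FP(G-k)$.
\item \emph{Isolated nodes.} If $k$ is isolated, the supports are $\{k\}$ and the sets $\sigma$ and $\sigma\cup\{k\}$ with $\sigma\in\FP(G-k)$.
\end{itemize}

We include two further tools from \cite{CGM}.

\begin{itemize}
\item \emph{Graphical domination.} Suppose every $i\in\sigma\setminus\{j,k\}$ with $i\to j$ has $i\to k$, that $j\to k$ if $j\in\sigma$, and that $k\not\to j$ if $k\in\sigma$. Then $k$ \emph{dominates} $j$ with respect to $\sigma$. If $j\in\sigma$, it follows that $\sigma\notin\FP(G)$, whether $k\in\sigma$ (inside-in) or not (outside-in). If $j\notin\sigma$, $k\in\sigma$ and $\sigma\in\FP(G|_\sigma)$, then $\sigma\in\FP(G|_{\sigma\cup\{j\}})$ (inside-out).
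\item \emph{Unions.} Substituting graphs for the nodes of an independent set, a clique or a cycle gives a \emph{disjoint}, \emph{clique} or \emph{cyclic union}. Its supports are obtained by choosing a support in each component. In a disjoint union, some but not all components may be skipped.
\end{itemize}

A perturbation \emph{obeys} a rule if the assertion remains true when each $\FP(G|_\tau)$ is replaced by $\FP(W'_\tau,b'_\tau)$. Otherwise it \emph{violates} the rule.

\begin{theorem}[robust and fragile rules]\label{thm:rules}
Fix legal $\varepsilon,\delta$. There are $c,C>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(a)] The rules for independent sets, cliques, cycles, sources and targets are obeyed by every $(c/n)$-perturbation of every CTLN on $n$ nodes. Each is violated by some $(C/n)$-perturbation of such a CTLN.
\item[(b)] Each of the other rules above, including all three cases of domination and all three unions, is violated by an $\eta$-perturbation of a CTLN on $n$ nodes with $\eta\le n^{-n/2}e^{O(n\log\log n)}$. If $t$ is as in Theorem~\ref{thm:radius}(a), one can take $\eta\le n^{-dn/2}e^{O(n\log\log n)}$.
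\end{itemize}
\end{theorem}

In the last case, the fragile rules fail at essentially the first scale at which any support can change.

\section{Lower bounds from the sign conditions}\label{sec:lower}

Let $\mu_n$ be the minimum of $|P(t)|$ over the polynomials $P(X)=\det(XI+B)$, where $B$ is a $\{0,\pm1\}$-matrix of order less than $n$. We include the empty matrix, so $\mu_n\le1$. These polynomials are monic, and hence $\mu_n>0$ unless $t$ is an algebraic integer.

\begin{lemma}\label{lem:signs}
We have $\rho_n\ge\mu_n\,n^{-n/2}e^{-O(n)}$.
\end{lemma}

\begin{proof}
Consider a TLN in which $M=I-W$ and $b$ have positive entries. For $i\in\sigma$, let $s_i^\sigma$ be the determinant of $M_\sigma$ with column $i$ replaced by $b_\sigma$. Suppose that all these numbers are nonzero. The sign conditions of \cite{CGM} state that
\[
\sigma\in\FP(W,b)\iff \sgn s_i^\sigma=\sgn s_j^\sigma=-\sgn s_k^{\sigma\cup\{k\}}\quad\text{for all } i,j\in\sigma,\ k\notin\sigma.
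\]
Their proof for a given $\sigma$ assumes $\det M_\sigma\ne0$, but if $\det M_\sigma=0$ then both sides are false. Indeed, $s^\sigma=\operatorname{adj}(M_\sigma)b_\sigma$ is then a nonzero null vector of a positive matrix, so it has entries of both signs. Also, a solution of $M_\sigma x=b_\sigma$ would give $s^\sigma=0$. Thus the signs determine $\FP(W,b)$.

Now take a CTLN and assume $\mu_n>0$. In the matrix defining $s_i^\sigma$, subtract $1-\varepsilon$ times column $i$ from the other columns, and then subtract row $i$ from the other rows. By \eqref{eq:M},
\[
s_i^\sigma=(\varepsilon+\delta)^{|\sigma|-1}\det(tI+B),\qquad B_{jl}=N_{jl}-N_{il}\quad(j,l\in\sigma\setminus\{i\}).
\]
Hence $|s_i^\sigma|\ge\mu_ne^{-O(n)}$. An $\eta$-perturbation with $\eta<1-\varepsilon$ keeps $M$ and $b$ positive. By multilinearity and Hadamard's inequality, it changes $s_i^\sigma$ by at most $n\eta(2+\delta)^nn^{n/2}$. For $\eta$ below the stated bound, no sign changes.
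\end{proof}

\begin{lemma}\label{lem:liouville}
If $t$ is algebraic of degree $d$ and not an algebraic integer, then $\mu_n\ge n^{-(d-1)n/2}e^{-O(n)}$.
\end{lemma}

\begin{proof}
Choose an integer $c\geq1$ such that $ct$ is an algebraic integer. Then $c^nP(t)$ is a nonzero algebraic integer, so its norm has modulus at least $1$. For each of the other $d-1$ conjugates $t'$ of $t$, Hadamard's inequality gives $|P(t')|\le(\sqrt n+|t'|)^n$.
\end{proof}

For a nonzero $P\in\ZZ[X]$, let $\sz P=\deg P+\log\mathcal M(P)$, where $\mathcal M$ is the Mahler measure. This \emph{size} is additive under multiplication, and the coefficients of $P$ have modulus at most $e^{\sz P}$. Estimates of the following kind are classical (see \cite{Nesterenko,Bugeaud}), and we include the short proof.

\begin{lemma}\label{lem:ae}
For almost every real $\xi$ there is a $C$ such that $|P(\xi)|\ge\exp(-C\deg P\cdot\sz P)$ for all nonzero $P\in\ZZ[X]$.
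\end{lemma}

\begin{proof}
It suffices to treat irreducible $P$ of degree $k\ge1$. Put $S=\lceil\sz P\rceil$. The polynomials with given $k$ and $S$ have at most $k(3e^S)^{k+1}\le e^{6kS}$ roots in all. The reals within $e^{-7kS}$ of one of these roots have measure at most $2e^{-kS}$, which is summable over $k,S\geq1$. By Borel--Cantelli, almost every $\xi$ has distance at least $e^{-O(kS)}$ from all such roots, with a constant depending on $\xi$.

Let $\alpha$ be the root of $P$ nearest to $\xi$. Then $|P(\xi)|\ge2^{1-k}|\xi-\alpha|\,|P'(\alpha)|$. Finally,
\[
1\le|\operatorname{Res}(P,P')|\le|P'(\alpha)|\,\big(k^2e^S\mathcal M(P)\big)^{k-1}\le|P'(\alpha)|\,e^{4kS}.\qedhere
\]
\end{proof}

The polynomials defining $\mu_n$ have roots of modulus at most $n$, and so have size $O(n\log n)$. The three lemmas therefore give all the lower bounds in Theorem~\ref{thm:radius}.

\section{Uniform in-degree graphs from signed circuits}\label{sec:realize}

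It is easier to design linear systems when weights of both signs are allowed. In this section we convert such systems into graphs at a small cost.

\begin{definition}[circuit]
A \emph{circuit} is a square $\{0,\pm1\}$-matrix $F$ with zero diagonal. Its indices are \emph{units}, and an entry $F_{ij}=\pm1$ is a positive or negative \emph{wire} from $j$ to $i$. Wires are positive unless stated otherwise. The \emph{overhead} $\ov(F)$ is $2$ plus the number of units sending a negative wire plus the largest modulus of a row sum. The \emph{gain} is
\[
\gain(F)=\sup_{v\ne0}\frac{\|v\|_\infty}{\|(I-zF)v\|_1}\in(0,\infty].
\]
If $F$ is nilpotent, its \emph{response} to a unit $a$ is the vector $(I-zF)^{-1}e_a$.
\end{definition}

\subsection{A stable building block}

A unit that sends negative wires will be replaced by a block of nodes. The next lemma provides a block that does not introduce instability.

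\begin{lemma}[building block]\label{lem:block}
There are integers $\nu\ge1$ and $h\ge2\nu+1$, and an $h\times h$ zero-one matrix $R$ with zero diagonal and all row sums $\nu$, such that every nonzero eigenvalue of $R$ on $\RR^h/\RR\one$ is nonreal and has real part greater than $-t/2$.
\end{lemma}

\begin{proof}
Fix an integer $k>1/t$, and let $T$ be a large multiple of $2k$. As in \cite{Liu}, we use a polynomial $P=E+E'/(2k)$; here we take $E(X)=\prod_{j=1}^k(X^2+j^2T^2)$. If $\lambda$ is a root of $E$, then uniformly for $|w|\le1$,
\[
\frac{wP(\lambda+w)}{E(\lambda+w)}=w+\frac1{2k}+O(1/T).
\]
By Rouch\'e's theorem, the $2k$ roots of $P$ are $\lambda-1/(2k)+O(1/T)$. Fix $T$ so that they are nonreal with real part greater than $-t/2$.

All $2k+1$ coefficients of $f(X)=X^{2k}P(1/X)=1+X+\cdots$ are positive integers. Write $f^\nu=\sum_jc_jX^j$. We claim that for large $\nu$,
\[
c_{j+1}\le\nu c_j\quad\text{for all }j,\qquad\text{with equality for } j=0.
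\]
Choose $\kappa$ with $f'\le\kappa f$ coefficientwise. Differentiating $f^\nu$ gives $(j+1)c_{j+1}\le\kappa\nu c_j$, which settles $j\ge\kappa$. For each fixed $j$ we have $c_j\sim\nu^j/j!$ as $\nu\to\infty$, which settles $1\le j<\kappa$. Finally, $c_0=1$ and $c_1=\nu$.

By the claim, there is a rooted tree with $c_j$ vertices at depth $j$ in which each vertex has at most $\nu$ children. Direct its edges away from the root, and add parallel edges back to the root until all out-degrees equal $\nu$. This creates no loop, because the root has $\nu$ children. Every cycle passes through the root, so the adjacency matrix $R_1$ of this multigraph satisfies
\[
\det(I-XR_1)=1-\sum_{j\geq 0}(\nu c_j-c_{j+1})X^{j+1}=(1-\nu X)f(X)^\nu.
\]
Index $R$ by the $h=\nu\sum_jc_j\ge3\nu$ edges, with $R_{ee'}=1$ when $e$ ends where $e'$ begins. It has zero diagonal and row sums $\nu$. The matrices $R$ and $R_1$ are products of the same two incidence matrices in opposite orders, so they have the same nonzero eigenvalues with multiplicity. Passing to $\RR^h/\RR\one$ removes the eigenvalue $\nu$, and the remaining nonzero eigenvalues are roots of $P$.
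\end{proof}

\subsection{Realizing a circuit}

Fix $R$ as in Lemma~\ref{lem:block}, and call one of its indices $+$. Since $h\ge2\nu+1$, we can choose $\nu$ indices $u\neq+$ with $R_{+u}=0$. Let $\pi$ be their indicator vector, and call one of them $-$.

Given a circuit $F$, first add $\ov(F)$ \emph{spare} units with no incoming wires, and use wires from them to make every row sum zero. Also add at least one isolated unit, and call one of these $o$. The resulting circuit $\widehat F$ satisfies $\widehat F\one=0$. It agrees with $F$ on vectors that vanish on the new units, and it is nilpotent if $F$ is.

Call a unit \emph{wide} if it is spare or sends a negative wire, and \emph{narrow} otherwise. Replace each unit $j$ by a block $B_j$ of nodes, and define a vector $p$ and a matrix $\widetilde F$ on $V=\bigcup_jB_j$ as follows.
\begin{itemize}
\item If $j$ is narrow, $B_j$ is a single node $j^+$, which we identify with $j$. It has $p_j=0$ and $\widetilde F_{jj}=0$.
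\item If $j$ is wide, $B_j$ is a copy of the index set of $R$, with distinguished nodes $j^+$ and $j^-$. On this block $p=\pi$ and $\widetilde F=R-\one\pi^T$.
\item If $\widehat F_{ij}=\pm1$, then $\widetilde F_{u,j^\pm}=\pm1$ for all $u\in B_i$. All other entries between blocks are zero.
\end{itemize}
Since $p_{j^+}=0$ and $p_{j^-}=1$, the matrix
\begin{equation}\label{eq:N}
N=\widetilde F+\one p^T
\end{equation}
is a zero-one matrix with zero diagonal. The graph $H$ with this non-edge matrix is a \emph{realization} of $F$. A vector $v$ on the units lifts to a vector $\tilde v$ on $V$ that is constant on blocks. Vectors on the units of $F$ are first extended by zero.

\begin{proposition}[realization]\label{prop:realize}
A circuit $F$ with $n_0$ units has realizations $H$ with any number of nodes from $n_0+O(\ov(F))$ on. They have the following properties.
\begin{itemize}
\item[(a)] $H$ has uniform in-degree.
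\item[(b)] $\widetilde F\tilde v$ is the lift of $\widehat Fv$, and $Mx\equiv\varepsilon(I-z\widetilde F)x\pmod{\RR\one}$ for all $x\in\RR^V$.
\item[(c)] If $F$ is nilpotent, all eigenvalues of $M$ have real part at least $\varepsilon/2$.
\item[(d)] The node $o$ sends edges to all other nodes, and receives edges from exactly those with $p_u=0$. Every union of blocks containing $o$ induces a strongly connected graph.
\end{itemize}
\end{proposition}

\begin{proof}
There are at most $2\ov(F)$ wide units, and the number of isolated units is arbitrary. This gives the node count. The diagonal blocks of $\widetilde F$ annihilate constant vectors, which gives the first part of (b). The second part follows from \eqref{eq:M} and \eqref{eq:N}. In particular $\widetilde F\one=0$, so $N$ has constant row sums, proving (a).

For (c), the lifts form an invariant subspace on which $\widetilde F$ is nilpotent. On the quotient by this subspace, the off-diagonal blocks act as zero, and $\widetilde F$ acts as a direct sum of copies of $R$ on $\RR^h/\RR\one$. (This is how eigenvalues are inherited under the simply-added splits of \cite{CGM}.) So all eigenvalues of $\widetilde F$ have real part greater than $-t/2$. Now $M\one=r\one$ with $r\geq1$, and $M$ acts on $\RR^V/\RR\one$ as $\varepsilon I+(\varepsilon+\delta)\widetilde F$. This proves (c).

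The row and column of $\widetilde F$ at $o$ vanish, which gives the first part of (d). A node $u\in B_j$ with $p_u=1$ has $N_{j^+u}=0$ by the choice of $\pi$, and so $u\to j^+\to o$.
\end{proof}

Let $\osc(x)=\max_ix_i-\min_ix_i$. We define the \emph{sensitivity} of a uniform in-degree graph $H$ to be $\Gamma(H)=\max_a\osc(M^{-1}e_a)$, with $\Gamma(H)=\infty$ if $M$ is singular.

\begin{lemma}[gain and radius]\label{lem:sensitivity}
If $H$ realizes $F$, then $\Gamma(H)\ge\gain(F)/h$. If $\Gamma(H)\ge3$, then $\rho(H)\le3/\Gamma(H)$. When $3\le\Gamma(H)<\infty$, raising one input by $3/\Gamma(H)$ removes the full support from $\FP(H)$.
\end{lemma}

\begin{proof}
Since $M\one=r\one$, the vector $\one/r$ is a fixed point of full support. If $M$ is singular, some $e_a$ lies outside its range. Then $Mx=\one+\eta e_a$ has no solution for any $\eta\neq 0$, and $\rho(H)=0$.

Suppose $M$ is invertible, and let $v\neq0$. By Proposition~\ref{prop:realize}(b), adding a suitable multiple of $\one$ to $\tilde v$ gives a vector $w$ with $\|Mw\|_1\le h\|(I-zF)v\|_1$. Since $\tilde v_o=0$ and $\osc$ is a seminorm,
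\[
\|v\|_\infty\le\osc(w)\le\Gamma(H)\|Mw\|_1.
\]
This proves the first claim. If $a$ attains $\Gamma(H)$ and $\eta=3/\Gamma(H)\le1$, the solution of $Mx=\one+\eta e_a$ has $\osc(x)=3$. It is not a fixed point, because fixed points satisfy $0\le x_i\le b'_i\le2$.
\end{proof}

\section{Circuits with large gain}\label{sec:gain}

\subsection{A Hadamard amplifier}

A Hadamard matrix followed by its transpose multiplies many signals in parallel by a large factor. We connect these parallel channels in series.

Fix an integer $c_0\geq1$; its value matters only in Section~\ref{sec:algebraic}. There is a prime congruent to $-1$ modulo $4c_0^4$. By Paley's construction \cite{Paley} and repeated doubling, for large $n$ there is thus a Hadamard matrix of order $4q$ with
\[
c_0^4\mid q,\qquad n/\log n\le q<2n/\log n.
\]
Normalize its first row and column to be positive, delete them, and let $D$ be the indicator matrix of the negative entries. Index $D$ by $\{0,\dots,m\}$, where $m=4q-2$. Then
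\begin{equation}\label{eq:design}
D\one=D^T\one=2q\one,\qquad D^TD=DD^T=q(I+J).
\end{equation}
Put $D_j=D$ for odd $j$ and $D_j=D^T$ for even $j$.

The \emph{amplifier} has units $u_0,\dots,u_m$ and \emph{layers} $L_0,\dots,L_{2\ell}$, each a copy of $\{0,\dots,m\}$. Its wires are as follows.
\begin{itemize}
\item For $1\le i\le m$, the unit $u_{i-1}$ sends a positive wire to unit $i$ of $L_0$ and a negative wire to unit $0$ of $L_0$.
\item For $1\le j\le2\ell$, the wires from $L_{j-1}$ to $L_j$ are given by $D_j$.
\item For $1\le i\le m$, unit $i$ of $L_{2\ell}$ sends a wire to $u_i$.
\end{itemize}
There are $(2\ell+2)(m+1)$ units, and the overhead is $O(q)$. We take the largest $\ell$ for which there are at most $n-C_0q$ units. Every graph built from the amplifier below needs only $O(q)$ further nodes, with a constant independent of $C_0$. For a large enough constant $C_0$, these graphs can therefore be given exactly $n$ nodes. We have $\ell=\Theta(\log n)$ and $\ell m=n/2-O(q)$, so
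\begin{equation}\label{eq:Q}
Q:=q^{\ell m}\ge n^{n/2}e^{-O(n\log\log n)}.
\end{equation}

\begin{lemma}[amplifier]\label{lem:amplifier}
The amplifier is nilpotent. Its response $v$ to $u_0$ sums to zero on every layer, and $v_{u_i}=g^i$, where $g=q^\ell z^{2\ell+2}$. In particular, its gain is at least $g^m\ge Q$.
\end{lemma}

\begin{proof}
The matrix $F$ sends $e_{u_{i-1}}$ to the vector $e_i-e_0$ on $L_0$. By \eqref{eq:design}, each $D_j$ preserves vectors of sum zero, and $D^TD$ multiplies them by $q$. Hence $F^{2\ell+2}e_{u_{i-1}}=q^\ell e_{u_i}$, while $Fe_{u_m}=0$. Every basis vector is carried into the span of the $e_{u_i}$ by a power of $F$, so $F$ is nilpotent. The rest follows from $v=\sum_jz^jF^je_{u_0}$.
\end{proof}

\subsection{Evaluating polynomials and closing a loop}

The next construction is adapted from \cite{ALPS}.

\begin{lemma}[evaluator]\label{lem:evaluator}
Let $P\in\ZZ[X]$ have degree at most $K$ and coefficients of modulus less than $2^K$. There is an acyclic circuit $F$ with $O(K)$ units, among them an \emph{entry} with no incoming wires and an \emph{exit}, with the following property for every real $z$. If $v_i=z(Fv)_i$ at all units other than the entry, then
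\[
v_{\rm exit}=z^{K+1}P(z)\,v_{\rm entry}.
\]
\end{lemma}

\begin{proof}
Take pairs of units numbered $0,\dots,K-1$. Wire the entry to both units of pair $0$, and both units of each pair to both units of the next. The units of pair $k$ then hold $2^kz^{k+1}v_{\rm entry}$. Add a path $w_{2K-1}\to\cdots\to w_0$, with $w_0$ as the exit. Using binary expansions, write $P$ as a sum of terms $\pm2^kX^j$ with distinct $(j,k)$. For each term, add a wire of that sign from one unit of pair $k$ to $w_{K-1+j-k}$. It contributes $\pm2^kz^{K+1+j}v_{\rm entry}$ at the exit.
\end{proof}

Suppose a nilpotent circuit has response $v$ to a unit $a$ with no incoming wires. Adding a wire from another unit $w$ to $a$ gives a circuit $F'$ with $(I-zF')v=(1-zv_w)e_a$. Hence
\begin{equation}\label{eq:loop}
\gain(F')\ge\frac{\|v\|_\infty}{|1-zv_w|}.
\end{equation}
How small this denominator can be made depends on the arithmetic of $z$.

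\subsection{Algebraic parameters}\label{sec:algebraic}

\begin{proposition}\label{prop:algebraic}
Let $t$ be algebraic of degree $d$. By adding $O(q)$ units and some wires to the amplifier, one obtains a circuit with overhead $O(q)$ and gain at least $Q^de^{-O(n)}$.
\end{proposition}

\begin{proof}
Choose $c_0$ so that $c_0z$ is an algebraic integer, and let $\mathcal O=\ZZ[c_0z]$. Since $c_0^4\mid q$, we have $g\in\mathcal O$. Embed $\mathbb Q(z)$ in the algebra $\RR^{r_1}\times\mathbb C^{r_2}$ by its real and complex embeddings, with the given real embedding first. Write $\|\cdot\|$ for the largest modulus of a coordinate and $|\cdot|$ for the modulus of the first. As $\mathcal O$ is a full lattice, each point $\zeta$ of the algebra has a rounding $\lfloor\zeta\rceil\in\mathcal O$ with $\|\zeta-\lfloor\zeta\rceil\|=O(1)$. Put
\[
K=\lceil\log^3n\rceil,\qquad Q_1=\big\lfloor\|g^{-1}\|^{-m}\big\rfloor\ge Qe^{-O(n)}.
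\]

We first approximate $z^{-K-4}$ by an element of $\mathcal O$. Consider the $(Q_1+1)^d$ elements with coordinates in $\{0,\dots,Q_1\}$ in the basis $(c_0z)^j$, $0\le j<d$. As real numbers they lie in an interval of length $O(Q_1)$. Taking a difference gives a nonzero $\alpha\in\mathcal O$ with $\|\alpha\|=O(Q_1)$ and $|\alpha|=O(Q_1^{1-d})$. Let $\zeta=(z^{-K-4},0,\dots,0)$ and $\xi=\alpha\lfloor\zeta/\alpha\rceil$. Then
\begin{equation}\label{eq:xi}
\|\xi\|=O(Q_1),\qquad|\xi-z^{-K-4}|=O(Q_1^{1-d}).
\end{equation}

Next we expand $\xi$ in base $g$. Set $\xi_0=\xi$, $\xi_{i+1}=\lfloor\xi_i/g\rceil$ and $\gamma_i=\xi_i-g\xi_{i+1}$ for $i<m$, and set $\gamma_m=\xi_m$. Then $\|\gamma_i\|=O(\|g\|)$ for $i<m$. Since $\|g^{-1}\|\le1/2$ for large $n$, we also have $\|\gamma_m\|\le\|\xi\|\,\|g^{-1}\|^m+O(1)=O(1)$. Therefore
\[
\xi=\sum_{i=0}^m\gamma_ig^i=\sum_{i=0}^m\sum_{j=0}^{d-1}\gamma_{ij}z^jg^i
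\]
with integers $\gamma_{ij}$ of modulus $O(\|g\|)=e^{O(\log^2n)}$, which is less than $2^K$.

For each $0\le j<d$ and $0\le k<K$, add an evaluator for $2^kX^j$. Wire $u_i$ to its entry, with the sign of $\gamma_{ij}$, whenever the binary digit of $|\gamma_{ij}|$ at $2^k$ is $1$. Wire all exits to a new unit $w$. We have added $O(K^2)$ units, and the circuit is still nilpotent with overhead $O(q)$. Its response to $u_0$ has $\|v\|_\infty\ge Q$ and $v_w=z^{K+3}\xi$. Now wire $w$ to $u_0$. By \eqref{eq:xi}, $|1-zv_w|\le|z|^{K+4}\,O(Q_1^{1-d})$, and \eqref{eq:loop} gives the result.
\end{proof}

\subsection{Transcendental parameters}

Here we pass from two coprime polynomials that are small at $z$ to an inhomogeneous approximation. Arguments of this type go back to Gel'fond and to Davenport and Schmidt \cite{DS}; see \cite{Bugeaud}.

\begin{proposition}\label{prop:transcendental}
Let $t$ be transcendental. There is a $c>0$ such that, for infinitely many integers $S$, some circuit with $O(S)$ units has gain at least $e^{cS^2}$. For almost every $t$, this holds for all large $S$.
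\end{proposition}

\begin{proof}
There are at least $e^{S^2/16}$ integer polynomials of degree at most $S/4$ with coefficients in $[0,e^{S/4}]$. Their values at $z$ lie in an interval of length $e^{O(S)}$. For large $S$, the difference of two of them has size at most $S$ and modulus at most $e^{-S^2/20}$ at $z$. Since size is additive, this difference has a nonconstant primitive irreducible factor $P_S$, with positive leading coefficient, such that
\begin{equation}\label{eq:PS}
\sz P_S\le S,\qquad 0<|P_S(z)|\le e^{-S\sz(P_S)/20}.
\end{equation}
Some power $U_S$ of $P_S$ has size between $S/2$ and $S$, and so $|U_S(z)|\le e^{-S^2/40}$.

Suppose $S'<S$ are large and $P_{S'}\ne P_S$. Then $U_S$ and $U_{S'}$ are coprime, say of degrees $k$ and $k'$. The polynomials $X^jU_S$ for $j<k'$ and $X^jU_{S'}$ for $j<k$ form a basis of the real polynomials of degree less than $k+k'$. Put $K=3S$. Expand the constant polynomial $z^{-K-2}$ in this basis, and round the coefficients to the nearest integers. This gives $P\in\ZZ[X]$ of degree less than $2S$, with coefficients of modulus at most $1+Se^S<2^K$, and with
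\[
|P(z)-z^{-K-2}|\le S|z|^Se^{-S'^2/40}.
\]
Take an evaluator for $P$ and wire its exit to its entry. By \eqref{eq:loop}, the gain is at least $e^{S'^2/40-O(S)}$.

It remains to choose $S'$ comparable to $S$. By \eqref{eq:PS}, the sequence $P_S$ is not eventually constant, so $S'=S-1$ works infinitely often. For almost every $t$, Lemma~\ref{lem:ae} holds at $\xi=z$ with some $C\geq 1$. Together with \eqref{eq:PS}, it gives $\deg P_S\ge S/(20C)$. Then $S'=\lfloor S/(40C)\rfloor$ works for all large $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius} (worst-case radius)}

\begin{proof}
The lower bounds were proved in Section~\ref{sec:lower}. For the upper bounds, we realize a circuit on $n$ nodes and apply Lemma~\ref{lem:sensitivity}. For (a), use Proposition~\ref{prop:algebraic} and \eqref{eq:Q}. For (c), use Proposition~\ref{prop:transcendental}, noting that a circuit with $O(S)$ units has overhead $O(S)$.

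For (b), let $B$ be an integer matrix with eigenvalue $-t=1/z$, such as a companion matrix. Fix $k>\max|B_{ij}|$. Replace each entry $B_{ij}$ by a $k\times k$ block with zero diagonal in which every row has $|B_{ij}|$ nonzero entries, all equal to $\sgn B_{ij}$. This gives a circuit that acts as $B$ on block-constant vectors. It has eigenvalue $1/z$, and hence infinite gain.
\end{proof}

\section{A hidden stable fixed point}\label{sec:hidden}

To prove Theorem~\ref{thm:hidden}, we surround a stable realization of the amplifier with nodes that destroy all of its fixed points. Only one of these nodes destroys the fixed point of full support, and the amplified perturbation will silence it.

\subsection{The graph}

Extend the amplifier to a circuit $F$ by adding:
\begin{itemize}
\item an \emph{input} unit $a$, with a wire to $u_0$;
\item two \emph{output} units $w_1,w_2$, each receiving a wire from one fixed unit at which the response in Lemma~\ref{lem:amplifier} has the largest modulus;
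\item for each layer $L_j$, two \emph{monitors}. These are evaluators for the constants $8q$ and $-8q$, with $K=\lceil\log_2(16q)\rceil$, whose entries receive wires from all of $L_j$.
\end{itemize}
We have added $O(\log^2n)$ units, and $F$ is nilpotent with overhead $O(q)$. By Lemma~\ref{lem:amplifier}, its response $v$ to $a$ vanishes on the monitors, and
\begin{equation}\label{eq:outputs}
v_{w_1}=v_{w_2},\qquad|v_{w_1}|=\|v\|_\infty\ge Q.
\end{equation}

Let $H$ be the realization of $F$ in which $o$ is the only added isolated unit. Let $V$ be its node set and $\Delta$ its in-degree. The units $a,w_1,w_2$ and all layer units are narrow. Let $V_0$ be obtained from $V$ by removing $L_0,\dots,L_{2\ell-3}$, so that $|V_0|=O(q)$. By Proposition~\ref{prop:realize}(d), we can mark at most $2|V_0|$ edges of $H$ that form a strongly connected graph on $V_0$. We obtain $G$ from $H$ by adding:
\begin{itemize}
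\item for each marked edge $i\to j$, a \emph{guard}, which receives edges from $j$ and from all in-neighbors of $j$ except $i$;
\item a node $k^*$, which receives edges from $o$, from all in-neighbors of $o$ except $w_1$ and $w_2$, and from the nodes $j^-$ of two spare units;
\item enough nodes without incoming edges to make the final total $n$;
\item a sink $\omega$, which receives edges from all the other added nodes.
\end{itemize}
There are no further edges. In particular, no edge enters $V$ from outside, and $k^*$ receives $\Delta+1$ edges from $V$. If $k$ is the guard of $i\to j$, then for any vector $x$,
\begin{equation}\label{eq:guard}
y_k-y_j=(1-t)x_k+tx_j-x_i.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hidden} (hidden stable fixed point)}

\begin{proof}[Proof of (a)]
In this part $G$ is fixed, while $t$ and $z$ refer to an arbitrary legal choice of parameters. Let $x$ be a fixed point with support $\sigma$, and suppose that $\sigma$ meets $V$.

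First we show that $V_0\subseteq\sigma$. If $\sigma$ missed $V_0$, then $o$ would receive edges from all of $\sigma\cap V$. This would give $y_o=x(V)>y_j$ for $j\in\sigma\cap V$, contrary to \eqref{eq:max}. So $\sigma$ meets $V_0$. By \eqref{eq:max} and \eqref{eq:guard}, if $i\to j$ is marked and $j\in\sigma$, then $i\in\sigma$. Strong connectivity now gives $V_0\subseteq\sigma$.

Next we show that $V\subseteq\sigma$. Write $x_V=x_o(\one+\phi)$ and $\kappa=(I-z\widetilde F)\phi$. For $u\in V$ we have $y_u=x(V)-((tI+N)x_V)_u$, with $N$ as in \eqref{eq:N}. Since $\widetilde F\one=0$, this gives $y_o-y_u=tx_o\kappa_u$. Therefore
\[
\kappa\ge0,\qquad\kappa=0\text{ on }\sigma\cap V,\qquad\phi\ge-1,\qquad\phi=-1\text{ on }V\setminus\sigma.
\]
Each wide block $B$ lies in $V_0$, so $(I-zR)\phi_B\in\RR\one$. The real number $1/z$ is not an eigenvalue of $R$ on $\RR^h/\RR\one$, so $\phi_B$ is constant. We may thus view $\phi$ and $\kappa$ as vectors on the units, with $\kappa=(I-z\widehat F)\phi$. In particular, $\phi$ vanishes on the spare units.

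Let $\phi^j$ and $\kappa^j$ be the restrictions to $L_j$, and let $\Sigma_j$ be the sum of the entries of $\phi^j$. The exits of the two monitors of $L_j$ hold $\pm8qz^{K+2}\Sigma_j$. Both values are at least $-1$, so $|\Sigma_j|\le1/(8q|z|)$. For $j\ge1$ we have $\phi^j=zD_j\phi^{j-1}+\kappa^j$. Summing the entries gives
\[
\|\kappa^j\|_1=\Sigma_j-2qz\Sigma_{j-1}\le\tfrac12.
\]
By \eqref{eq:design} and $|z|>2$, it follows that
\[
\|\phi^j\|_2\ge2\sqrt q\,\|\phi^{j-1}\|_2-\tfrac12.
\]
If $\sigma$ missed a node of $V$, then $\|\phi^j\|_2\ge1$ for some $j\le2\ell-3$. The norm would then grow by a factor of at least $\sqrt q$ in each later layer, giving $\|\phi^{2\ell}\|_2\ge q^{3/2}$. But $\phi\ge-1$ and $\Sigma_{2\ell}\le1$ imply $\|\phi^{2\ell}\|_1\le2(m+1)+1<8q$. This is a contradiction for $q\ge64$.

Thus $V\subseteq\sigma$ and $\kappa=0$. Since $\widehat F$ is nilpotent, $\phi=0$. But then
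\[
y_{k^*}\ge(\Delta+1)x_o>(\Delta+1-t)x_o=y_o,
\]
contrary to \eqref{eq:max}. We conclude that $\sigma\cap V=\emptyset$.

Any $k\in\sigma\setminus\{\omega\}$ would now have $y_k=(1-t)x_k<y_\omega$. Hence $\sigma=\{\omega\}$ and $x=e_\omega$. This is a stable fixed point, since every other neuron receives net input $-\delta$.
\end{proof}

\begin{proof}[Proof of (b)]
Return to the parameters used in the construction, and put $\lambda=1/(4v_{w_1})$. By \eqref{eq:outputs}, $|\lambda|\le1/Q$ and the entries of $\one+\lambda\tilde v$ lie in $[3/4,5/4]$. They equal $5/4$ at $w_1,w_2$, and they equal $1$ at $o$ and on the spare blocks. By Proposition~\ref{prop:realize}(b),
\[
M_V(\one+\lambda\tilde v)=\beta\one+\lambda\varepsilon e_a
\]
for some $\beta$. The coordinate $o$ shows that $\beta\ge1$. Let $b'=\one+(\lambda\varepsilon/\beta)e_a$, and let $x$ equal $(\one+\lambda\tilde v)/\beta$ on $V$ and zero elsewhere. Then $Mx=b'$ on $V$. By \eqref{eq:y}, $y_j=y_o$ for $j\in V\setminus\{a\}$, and $|y_a-y_o|\le|\lambda|/\beta$.

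It remains to check that $y_k<y_o$, which is equivalent to $(Mx)_k>1$, for each $k\notin V$. For a guard, \eqref{eq:guard} gives
\[
\beta(y_k-y_o)\le\tfrac54t-\tfrac34+|\lambda|<0.
\]
For $k^*$ we have $\beta(y_{k^*}-y_o)=t+2-2\cdot\tfrac54<0$. The remaining nodes have $y_k=0<y_o$.

So $x$ is a fixed point of $(W,b')$ with support $V$, and the neurons outside $V$ are strictly below threshold. The Jacobian is block triangular with diagonal blocks $-M_V$ and $-I$, and Proposition~\ref{prop:realize}(c) bounds its eigenvalues. The fixed point $e_\omega$ persists because $|\lambda|<\delta$. The size of the perturbation is bounded by \eqref{eq:Q}.
\end{proof}

\section{Robust and fragile graph rules}\label{sec:rules}

\subsection{The robust rules}

\begin{proof}[Proof of Theorem~\ref{thm:rules}(a)]
Let $(W',b')$ be a $(c/n)$-perturbation with $c$ small, and let $M'=I-W'$. The implied constants below do not depend on $c$. Suppose $x\ge0$ has support $\sigma\neq\emptyset$ and $M'_\sigma x_\sigma=b'_\sigma$. The entries of $M'$ and $b'$ lie between positive constants, and hence so does $x(\sigma)$. In particular $\bar x=\max_ix_i$ satisfies $1/n=O(\bar x)$. By \eqref{eq:y},
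\begin{equation}\label{eq:approx}
b'_k-(M'x)_k=(\varepsilon+\delta)(y_k-y_i)+O(c\bar x)\qquad(i\in\sigma,\ k\in[n]).
\end{equation}
The left side vanishes for $k\in\sigma$, and $x$ is a fixed point if and only if it is never positive. Let $i$ be a node with $x_i=\bar x$.

\emph{Targets.} A target $k$ has $y_k-y_i\ge t\bar x$, so $x$ is not a fixed point.

\emph{Sources.} Suppose $k\in\sigma$ receives no edge from $\sigma$, and $k\to l$. Then $y_k=(1-t)x_k$ and $y_i\ge(1-t)\bar x$, so \eqref{eq:approx} gives $x_k\ge\bar x/2$. Hence $y_l-y_k\ge t\bar x/2$, and $x$ is not a fixed point. A source $k\notin\sigma$ has $y_k-y_i\le-(1-t)\bar x$, so it never prevents $x$ from being a fixed point. Both source rules follow.

\emph{Independent sets, cliques and cycles.} Here $M_\sigma=\alpha J+B$, where $\alpha\le1+\delta$ and $B$ is $-\delta I$, $\varepsilon I$ or $-\delta I-(\varepsilon+\delta)\Pi$, respectively, for a permutation matrix $\Pi$. In each case $\|B^{-1}\|\le1/\varepsilon$ in the $\ell^\infty$ operator norm. The row sum $r$ of $M_\sigma$ is $\Theta(|\sigma|)$, and
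\[
M_\sigma^{-1}=\big(I-(\alpha/r)J\big)B^{-1}.
\]
So $M_\sigma^{-1}$ has bounded norm. Since $\|M'_\sigma-M_\sigma\|\le c$, the same is true of $(M'_\sigma)^{-1}$. Also, $b'_\sigma-M'_\sigma\one/r$ has entries $O(c/n)$. The unique solution of $M'_\sigma x_\sigma=b'_\sigma$ therefore has positive entries $(1+O(c))/r$.

Let $k\notin\sigma$ receive $\Delta_k$ edges from $\sigma$. For an independent set or a cycle, $\Delta\le1$ and
\[
r(y_k-y_i)=\Delta_k(1+O(c))-(\Delta+1-t)(1+O(c)).
\]
For a clique,
\[
r(y_k-y_i)=t(1+O(c))-(|\sigma|-\Delta_k)(1+O(c)).
\]
In either case this is at least $t/2$ if $\Delta_k>\Delta$, and at most $-t/2$ otherwise. The three rules follow from \eqref{eq:approx}.

\emph{Sharpness.} Let $\eta=C/n$ with $C$ large. If $G$ is an independent set or a cycle, raise $b_1$ by $\eta$. A fixed point of full support would have $y_2=\cdots=y_n=O(1/n)$, since $\sum_iy_i\le2x([n])$. Then $y_1=y_2-\eta/(\varepsilon+\delta)<0$, which is impossible. If $G$ is a clique, lower $b_1$ by $\eta$. Full support would require $x_2=\cdots=x_n=O(1/n)$ and $x_1=x_2-\eta/\varepsilon<0$. Moreover, $\{2,\dots,n\}$ becomes a support despite its target, whose unperturbed net input is $O(1/n)$. Finally, let $G$ have the single edge $1\to n$, and lower $b_n$ by $\eta$. For the same reason $[n-1]$ becomes a support, which violates both source rules.
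\end{proof}

\subsection{The fragile rules}

\begin{proof}[Proof of Theorem~\ref{thm:rules}(b)]
Let $H$, with node set $V$, realize the amplifier. If $t$ is as in Theorem~\ref{thm:radius}(a), use the circuit of Proposition~\ref{prop:algebraic} instead. In the first case $M_V$ is invertible by Proposition~\ref{prop:realize}(c). In the second it is invertible because its eigenvalues on $\RR^V/\RR\one$ have the form $(\varepsilon+\delta)(t+\lambda)$, with $\lambda$ an algebraic integer. Let $\Gamma=\Gamma(H)=\osc(M_V^{-1}e_a)$. By Lemma~\ref{lem:sensitivity} and \eqref{eq:Q}, it suffices to violate each rule with a perturbation of size $O(1/\Gamma)$, after adding at most two nodes to $H$.

\emph{Uniform in-degree.} This is the last assertion of Lemma~\ref{lem:sensitivity}.

\emph{Domination.} Subtract from $M_V^{-1}e_a$ its least entry times $\one$. This gives $u\ge0$ with $\max_iu_i=\Gamma$, with $u_l=0$ for some $l$, and with $M_Vu=e_a+\beta\one$. Any coordinate other than $a$ shows that $\beta\ge(1-\varepsilon)\Gamma$. Add a sink $k$ that receives edges from the in-neighbors of $l$, and possibly also from $l$. Let $x=u/\beta$ on $V$ and $x_k=0$. Since $y_k=y_l$, we have $\|Mx-\one\|_\infty\le1/\beta$ on the enlarged graph. For $\sigma=V$ or $\sigma=V\cup\{k\}$, choose $x'\geq0$ with support $\sigma$ so close to $x$ that $b'=Mx'$ is within $2/\beta$ of $\one$. Then $\sigma\in\FP(W,b')$.

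If $l\to k$, then $k$ dominates $l$ with respect to either choice of $\sigma$. This violates outside-in and inside-in domination. If $l\not\to k$, then $l$ dominates $k$ with respect to $\sigma=V$. Raising $b'_k$ slightly removes $V$ from $\FP(W,b')$ but not from $\FP(W_V,b'_V)$. This violates inside-out domination.

\emph{Added nodes and unions.} Form $G$ from $H$ by adding
\begin{itemize}
\item[(i)] an isolated node $k$; or
\item[(ii)] a node $k$ joined in both directions to all of $V$; or
\item[(iii)] nodes $k',k$ forming the cyclic union $V\to k'\to k\to V$.
\end{itemize}
Raise the single weight $W_{ak}$ by $\eta=3/(t\Gamma)$, and suppose there is a fixed point $x$ of full support. Then $M_Vx_V\equiv\eta x_ke_a\pmod{\RR\one}$. So the largest entry $x_i$ of $x_V$ satisfies
\begin{equation}\label{eq:big}
x_i\ge\osc(x_V)=\eta\Gamma x_k=3x_k/t.
\end{equation}
By \eqref{eq:y}, all the $y_j$ are equal, except that $y_a$ is smaller by $\eta x_k/(\varepsilon+\delta)\le x_k$. In case (i), this gives $(1-t)x_i\le y_i\le y_k=(1-t)x_k$. In cases (ii) and (iii), some added node $j$ is a target of $V$, and so
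\[
x(V)\le y_j\le y_i+x_k\le x(V)-tx_i+2x_k.
\]
Both conclusions contradict \eqref{eq:big}, so there is no fixed point of full support.

The perturbation affects neither the components nor the fixed points with $x_k=0$. Thus $V$ is still a support of the subnetwork on $V$, and it is a support of the whole network in case (i) but not in case (ii). Hence (i) violates the rules for sinks, isolated nodes and disjoint unions. Case (ii) violates the rules for projectors, bidirectionally connected nodes and clique unions. Case (iii) violates the rule for cyclic unions.
\end{proof}

\section{Discussion}

Independence of the parameters $\varepsilon,\delta$ and tolerance of heterogeneous weights are very different properties. The graph in Theorem~\ref{thm:hidden} has the same single fixed point throughout the legal range. Yet at rational ratios its radius has the smallest leading order possible for any graph. The amplifier is nilpotent, so the sensitivity does not show up as a small eigenvalue at the new fixed point. For modeling, Theorem~\ref{thm:rules} identifies the rules that can be applied to any CTLN whose weights and inputs are accurate to a small multiple of $1/n$. The other rules require additional information about the graph.

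Several questions remain. In Theorem~\ref{thm:radius}, the second-order terms in (a) differ by a factor of $\log\log n$, and the exponents in (c) differ by a factor of $\log n$. Our results are asymptotic, and the constants arising from Lemma~\ref{lem:block} are large. Our graphs are also dense and have many bidirectional edges. It would be interesting to determine the radius for oriented graphs, symmetric graphs and random graphs.

\end{document}
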